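# Markov Boundary Discovery Without Faithfulness from Polynomially Many Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the Markov boundary of a discrete target among many features. The MBOR algorithm of Rodrigues de Morais and Aussem is correct if the distribution is faithful and no independence test errs. We give an algorithm that needs neither hypothesis. When the target and its children have boundedly many parents, it runs in polynomial time, and its sample size is logarithmic in the number of features and nearly linear in the number of children. Deterministic relationships are allowed. We prove that both dependences are optimal up to logarithmic factors, and give a statistical query lower bound that also matches the dependence on the accuracy over a polynomial range.

## 1 Introduction

A Markov boundary of a target $T$ is a minimal set of features that carries all the information the features hold about $T$. Rodrigues de Morais and Aussem [1] designed MBOR to find this set when features are numerous, instances are scarce and some relationships are nearly deterministic. Their main result, Theorem 5 of [1], states that MBOR is correct if the distribution is faithful to a Bayesian network and every test is reliable. Scarce data and deterministic relationships are precisely what break these hypotheses.

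In this paper we remove both. Suppose that there are $n$ features, that every variable takes at most $q$ values, and that in some Bayesian network for the distribution $T$ has fewer than $K$ children. Suppose that $T$ and its children have at most $d$ parents each. The rest of the network and all probability tables are arbitrary. From

$$N=\tilde O\left(\frac{K\,(d\log n+q^{d+1})}{\varepsilon^2}\right)$$

instances, and in time $(n+1)^d\,\mathrm{poly}(N)$, our algorithm outputs only parents, children and spouses of $T$. It outputs every feature whose mutual information with $T$, given all other features, is at least $\varepsilon$. Here $\tilde O$ hides powers of $\log(Kq/\varepsilon)$.

Exact recovery follows when every member of the boundary contributes at least $\varepsilon$. For faithful distributions and fixed $d,q$, it takes $\tilde O(\varepsilon^{-3}\log n)$ instances, with no separate dependence on the size of the boundary. For all strictly positive distributions, however unfaithful, it takes $\mathrm{poly}(K,1/\varepsilon)\log n$ instances.

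Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the algorithm, which is proved correct in Section 5. Section 6 contains the lower bounds.

## 2 Preliminaries

Let $\mathbf U$ be a set of $n\ge2$ features, $T\notin\mathbf U$ the target, and $P$ their joint distribution. Every variable has at most $q\ge2$ values. The data are $N$ independent instances $(t,x)$ from $P$. We write $p(t|x)=P(T=t\mid\mathbf U=x)$, and logarithms are natural.

For $\mathbf S\subseteq\mathbf U$, the information lost by keeping only $\mathbf S$ is

$$J(\mathbf S)=I(T;\mathbf U\setminus\mathbf S\mid\mathbf S)=\min_Q\ \mathbb E\,\mathrm{KL}\big(p(\cdot|\mathbf U)\,\|\,Q(\cdot|\mathbf S)\big).\tag{1}$$

It does not increase when $\mathbf S$ grows. A *Markov blanket* is a set with $J(\mathbf S)=0$, and a *Markov boundary* is a minimal blanket. The *relevance* of a feature is $\rho(X)=J(\mathbf U\setminus X)$.

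A feature with $\rho(X)>0$ lies in every blanket. If $\rho(X)=0$, then $\mathbf U\setminus X$ contains a boundary. Hence a unique boundary equals $\mathbf{MB}_T=\{X:\rho(X)>0\}$, and we call the least relevance of its members the *margin*. The boundary is unique when $P$ is strictly positive. It is also unique when $P$ is faithful to a directed acyclic graph (DAG), and then consists of the parents, children and spouses of $T$ [2].

**Definition 1.** *For integers $K,d\ge1$, a DAG $\mathcal G$ on $\mathbf U\cup T$ is a $(K,d)$-map of $P$ if $P$ factorizes according to $\mathcal G$, $T$ has fewer than $K$ children, and $T$ and each of its children have at most $d$ parents.*

Every distribution has such a map for some $K$ and $d$. Fix a topological order, put $C_0=T$, and list the children in order as $C_1,\dots,C_k$. Let $\mathbf A_j$ consist of $C_j$ and its parents, with $T$ removed, so that $|\mathbf A_j|\le d$. The probability table of $C_j$ is a function $\phi_j(t,x)$ of $t$ and $x_{\mathbf A_j}$, and no other table involves $T$. The parents, children and spouses of $T$ form the blanket $\mathbf M_{\mathcal G}=\bigcup_j\mathbf A_j$, of size at most $dK$.

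**Definition 2.** *A set $\mathbf M$ is an $\varepsilon$-solution for $(P,\mathcal G)$ if $\{X:\rho(X)\ge\varepsilon\}\subseteq\mathbf M\subseteq\mathbf M_{\mathcal G}$.*

## 3 Problems with Existing Guarantees

### 3.1 Large Conditioning Sets

IAMB conditions on its whole candidate blanket, while PCMB and MBOR try to use smaller sets [1, 3, 4]. Their correctness proofs take the tests as reliable. Gao and Aragam [5] prove finite-sample guarantees for a greedy search without faithfulness, but their bounds are exponential in the size of the boundary sought. So are the bounds of Abbeel, Koller and Ng [6]. Our bound is exponential only in $d$, which may stay constant while the boundary grows.

### 3.2 Unfaithful Distributions

One can confine the tests to low order, but one then needs a margin for each dependence tested, as under strong faithfulness [7]. The relevances provide no such margin. For example, a parity of fair bits is independent of each of its inputs.

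Weaker hypotheses include composition [4], bounded interaction order [8], 2-adjacency faithfulness [9] and, most recently, $k$-order faithfulness with bounded separators [10]. The corresponding correctness theorems still assume correct test outcomes. Nilsson et al. [11] prove consistency of leave-one-out feature elimination for strictly positive distributions, which is an asymptotic guarantee. We borrow their elimination principle.

### 3.3 Alternatives Based on Likelihood

Penalized likelihood over whole networks has polynomial sample complexity [12], but calls for a search over DAGs. Sparse logistic regression learns Markov random fields efficiently [13, 14]. Its structure recovery bounds measure signal by coefficient size and are exponential in the total interaction strength at a node. Its prediction bounds are quadratic in the $\ell_1$ norm of the coefficients, which would give $K^2$ here even after the tables are bounded away from zero.

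We use greedy approximation with shrinkage [15, 16], a form of boosting. Boosting has been applied to Bayesian network classifiers before [17]. Our analysis exploits the fact that the evidence supplied by successive children forms a supermartingale. This is what replaces $K^2$ by $K$.

## 4 New Method

We call the algorithm MBLB, for "Markov Boundary by Likelihood Boosting". Given $K,d$ and $\varepsilon,\delta\in(0,1/2]$, set

$$\zeta=\frac{\varepsilon}{200\log(q/\varepsilon)},\qquad \gamma=\frac{\zeta}{8K},\qquad B=\log\frac q\gamma,\qquad \kappa=\frac{\zeta}{16K},$$

$$\eta=\frac{\zeta}{128B\log q},\qquad \alpha=\frac{\eta(1-4B\eta)}K,\qquad R=\left\lceil\frac1\alpha\log\frac{4\log q}\zeta\right\rceil .$$

Note that $B\ge2$, $4B\eta\le1/2$ and $\alpha\ge\eta/(2K)$.

A *score* is a real function $F(t,x)$. It defines the predictor $Q_F(t|x)=e^{F(t,x)}/\sum_se^{F(s,x)}$. Its loss on an instance is $\ell(F)=-\log Q_F(t|x)$, which is convex in $F$. Let $L(F)$ be the mean loss on the data, and $L^*$ the mean of $-\log p(t|x)$.

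A *table on $\mathbf V$* is a score that depends on $t$ and at most $d$ features of $\mathbf V$. It is *bounded* if its entries lie in $[-B,0]$. It is a *grid table* if they are also multiples of $\kappa$. Let $\mathcal L(\mathbf V)$ be the linear span of all tables on $\mathbf V$.

Let $\mathcal F$ be the set of scores $\eta\sum_{r=1}^R(1-\alpha)^{R-r}h_r$, where the $h_r$ are grid tables on $\mathbf U$. Then

$$\log|\mathcal F|\le\Gamma_0:=R\big(d\log(n+1)+q^{d+1}\log(1+B/\kappa)\big).$$

For the last phase we also put

$$\nu=\zeta/16,\quad i_0=\lceil\nu^{-1}\log(q/\nu)\rceil,\quad m=q^{dK+2}(2i_0+1),\quad \Gamma_1=(eK)^dq^{d+1}\log(m+1).$$

The two sample sizes are $N_i=10(\Gamma_i+\log(4/\delta))/\zeta$ for $i=0,1$. With $\Lambda=\log(Kq/\varepsilon)$, we have $R=O(K\Lambda^4/\varepsilon)$ and

$$N_0=O\left(\frac{K\Lambda^6(d\log n+q^{d+1})}{\varepsilon^2}+\frac{\Lambda\log(1/\delta)}\varepsilon\right),\qquad N_1=O\left(\frac{d(eKq)^{d+1}\Lambda^2+\Lambda\log(1/\delta)}\varepsilon\right).$$

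**Algorithm 1.** *MBLB*

**Require:** target $T$; data set; $K,d,\varepsilon,\delta$
**Ensure:** feature set $\mathbf M$

*Phase I: Select candidates*

1. $F_0=Boost(\mathbf U)$ and $\tau=L(F_0)+2\zeta$
2. $\mathbf S=$ the features used by the tables of $F_0$

*Phase II: Keep the candidates that cannot be replaced*

3. $\mathbf M=\{X\in\mathbf S: L(Boost(\mathbf U\setminus X))>\tau\}$

*Phase III: Remove features whose effects cancel*

4. **if** $N\ge N_1$ and $|\mathbf M|\le dK$ **then** replace $\mathbf M$ by $\{X\in\mathbf M:L(Fit(\mathbf M\setminus X))>\tau\}$

**Algorithm 2.** *Boost*

**Require:** feature set $\mathbf V$
**Ensure:** a score $F\in\mathcal F$ that uses only $\mathbf V$

1. $F=0$
2. **repeat** lines 3–4, $R$ times
3. Find a grid table $h$ on $\mathbf V$ for which $L((1-\alpha)F+\eta h)$ is within $\alpha\zeta/4$ of its minimum over bounded tables on $\mathbf V$
4. $F=(1-\alpha)F+\eta h$

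The subroutine $Fit(\mathbf V)$ returns a score in $\mathcal L(\mathbf V)$ whose loss is within $\zeta$ of the infimum over that space.

Both subroutines can be implemented by the ellipsoid method [18]. For line 3 of *Boost*, solve the convex problem for each set of at most $d$ features to accuracy $\alpha\zeta/8$. Then round the best table upward to the grid, at a cost of at most $\eta\kappa\le\alpha\zeta/8$.

For *Fit* we must bound the search region. Take $F$ within $\zeta/4$ of the infimum, so that $L(F)\le1+\log q$. On each instance, the differences $u(s)=F(s,x)-F(t,x)$ are at most $N(1+\log q)$. Round $\max\{u(s),-\log(8q/\zeta)\}$ upward to a multiple $c(s)$ of $1/\lceil8/\zeta\rceil$. The inequalities $F'(s,x)-F'(t,x)\le c(s)$, over all instances and all $s$, form a feasible linear system in the table entries with coefficients $0,\pm1$. It therefore has a solution of polynomial bit length. Since $\sum_se^{u(s)}\ge1$, every solution has $L(F')\le L(F)+\zeta/4$. A box of side $2^{\mathrm{poly}(N)}$ thus suffices.

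For $N\ge N_0$, the total running time is $(n+1)^d\,\mathrm{poly}(N)$.

## 5 Proof of Correctness Without Faithfulness

The main result, Theorem 4, rests on three others. Throughout this section, $\mathcal G$ is a fixed $(K,d)$-map of $P$. We first show that few features can be highly relevant.

**Theorem 1.** $\sum_{X\in\mathbf U}\rho(X)\le d\,I(T;\mathbf U)\le d\log q$.

*Proof:* Let $\mathbf E_j$ be the set of features preceding $C_j$. Put $I_0=I(T;\mathbf E_0)$, and $I_j=I(T;C_j\mid\mathbf E_j)$ for $j\ge1$. The chain rule gives $\sum_jI_j\le I(T;\mathbf U)$.

Fix $X$. For every $j$ with $X\in\mathbf A_j$, replace the factor $\phi_j$ by $P(C_j\mid\mathbf E_j)$ if $j\ge1$, and by $P(T)$ if $j=0$. This defines a distribution $P'$. Since $\phi_j$ is the conditional law of $C_j$ given all its predecessors,

$$\mathrm{KL}(P\|P')=\sum_{j:X\in\mathbf A_j}I_j.$$

No factor of $P'$ involves both $T$ and $X$, so $P'(t|x)$ does not depend on $X$. By (1) and the chain rule for KL, $\rho(X)\le\mathrm{KL}(P\|P')$. Summing over $X$ counts each $I_j$ at most $d$ times. □

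The next theorem shows that $\tilde O(K/\varepsilon)$ greedy steps are enough to compete with the true conditional law.

**Theorem 2.** *Let $N\ge10\log(4/\delta)/\zeta$. With probability at least $1-\delta/2$, every $\mathbf V\supseteq\mathbf M_{\mathcal G}$ satisfies $L(Boost(\mathbf V))\le L^*+\zeta$.*

*Proof:* **Smoothing.** Let $\tilde\phi_j$ be the mixture of $\phi_j$, with weight $1-\gamma$, and the uniform law on the values of $C_j$, with weight $\gamma$. Then $h_j=\log\tilde\phi_j$ is a bounded table. Put $h_j=0$ for $k<j<K$, and $F^*=\sum_{j<K}h_j$.

Let $\tilde P$ be the network with the smoothed tables. Then $\tilde P\ge(1-\gamma)^KP$, and $Q_{F^*}(t|x)=\tilde P(t|x)$ on the support of $P$. Hence

$$\mathbb E\frac{p(T|\mathbf U)}{Q_{F^*}(T|\mathbf U)}\le(1-\gamma)^{-K}\,\mathbb E\frac{\tilde P(\mathbf U)}{P(\mathbf U)}\le(1-\gamma)^{-K}\le e^{\zeta/7}.$$

Apply Markov's inequality to the product over the instances. With probability at least $1-\delta/4$,

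$$L(F^*)\le L^*+\zeta/7+\zeta/10\le L^*+\zeta/4.\tag{2}$$

**The supermartingale.** For an instance $(t,x)$ and a value $s$ of the target, define

$$u_j(s)=h_j(s,x)-h_j(t,x),\qquad w(u)=\log\frac{1+e^u}2,\qquad W=\max_s\sum_{j<K}w(u_j(s)).$$

For $1\le j\le k$, condition on all variables preceding $C_j$. They include $T$ and determine $u_0(s),\dots,u_{j-1}(s)$. The conditional mean of $e^{u_j(s)}$ is the sum, over the values of $C_j$, of $\phi_j(t,x)\tilde\phi_j(s,x)/\tilde\phi_j(t,x)$. This is at most $1/(1-\gamma)$. Moreover,

$$\sum_s\mathbb E\,e^{u_0(s)}=\mathbb E\,[1/\tilde\phi_0(T,\mathbf U)]\le q/(1-\gamma).$$

Integrating in reverse topological order gives

$$\mathbb E\,e^W\le\sum_s\mathbb E\prod_j\frac{1+e^{u_j(s)}}2\le q(1-\gamma)^{-K}\le q\,e^{\zeta/7}.$$

By Markov's inequality again, with probability at least $1-\delta/4$ the sample mean of $W$ satisfies

$$\overline W\le\log q+\zeta/4\le2\log q.\tag{3}$$

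The rest of the proof is deterministic, given (2) and (3).

**A scalar inequality.** For $v\ge0$ we have $\tanh v\ge v/(1+v)$, and integrating gives $\log\cosh v\ge v^2/(2+2v)$. Since $B\ge2$, every $|u|\le B$ satisfies

$$u^2\le8B\log\cosh(u/2)=8B\big(w(u)-u/2\big).$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$e^{\eta u}-1\le K\alpha\,u+8B\eta^2w(u)\qquad(|u|\le B).\tag{4}$$

**One step.** Let $F$ be any score and $F'=(1-\alpha)F$. Fix an instance and write $Q=Q_{F'}(\cdot|x)$. Then

$$\ell(F'+\eta h_j)-\ell(F')=\log\sum_sQ(s)e^{\eta u_j(s)}\le\sum_sQ(s)\big(e^{\eta u_j(s)}-1\big).$$

By (4), the average of the right side over $j<K$ is at most

$$\alpha\sum_sQ(s)\sum_ju_j(s)+\frac{8B\eta^2}KW.$$

By Jensen's inequality, the first term is at most $\ell(F'+\alpha F^*)-\ell(F')$. By convexity, $\ell(F'+\alpha F^*)\le(1-\alpha)\ell(F)+\alpha\ell(F^*)$. Averaging over the data yields

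$$\frac1K\sum_jL(F'+\eta h_j)\le(1-\alpha)L(F)+\alpha L(F^*)+\frac{8B\eta^2}K\overline W.$$

By (3), the last term is at most $\eta\zeta/(8K)\le\alpha\zeta/4$.

**Iteration.** If $\mathbf V\supseteq\mathbf M_{\mathcal G}$, every $h_j$ is a bounded table on $\mathbf V$. So the excess $e_r=L(F)-L(F^*)$ after $r$ rounds obeys

$$e_{r+1}\le(1-\alpha)e_r+\alpha\zeta/2,\qquad e_0\le\log q.$$

Thus $e_R\le e^{-\alpha R}\log q+\zeta/2\le3\zeta/4$. Adding (2) completes the proof. □

Conversely, a small loss certifies that little information has been discarded. The proof uses the classical likelihood and bracketing method [19, 20].

**Theorem 3.** *Let $N\ge N_0$. With probability at least $1-\delta/2$, both of the following hold.*

*(i) Every $F\in\mathcal F$ has $L(F)\ge L^*-\zeta$.*

*(ii) Let $F\in\mathcal F$, or let $N\ge N_1$ and $F\in\mathcal L(\mathbf M_{\mathcal G})$. If $F$ uses only features in $\mathbf V$ and $L(F)\le L^*+3\zeta$, then $J(\mathbf V)<\varepsilon$.*

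*Proof:* For a positive function $g(t,x)$, let $L_g$ be the sample mean of $-\log g$, and put

$$H(g)=\mathbb E\sum_t\left(\sqrt{p(t|\mathbf U)}-\sqrt{g(t,\mathbf U)}\right)^2.$$

If $\sum_tg(t,x)\le1+\beta$ for all $x$, then $\mathbb E\sqrt{g/p}\le1+(\beta-H(g))/2$. Consequently $\mathbb E\,e^{-N(L_g-L^*)/2}\le e^{N(\beta-H(g))/2}$. Take a fixed family of at most $e^{\Gamma_i}$ such functions, and let $N\ge N_i$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all its members satisfy

$$H(g)\le L_g-L^*+\beta+\zeta/5.\tag{5}$$

Apply this to $\{Q_F:F\in\mathcal F\}$ with $\beta=0$. It proves (i), and gives $H(Q_F)\le8\zeta$ in the first case of (ii).

For the second case, call two scores of $\mathcal L(\mathbf M_{\mathcal G})$ equivalent if they satisfy the same inequalities among

$$F(s,x)-F(t,x)\ge i\nu,\qquad i\in\mathbb Z,\ |i|\le i_0.$$

There are at most $m$ such inequalities, and the space has dimension at most $(eK)^dq^{d+1}$. After lowering the thresholds slightly, representatives of distinct classes lie in distinct open cells of the hyperplane arrangement. Since $m$ hyperplanes in dimension $\Delta$ form at most $(m+1)^\Delta$ cells, there are at most $e^{\Gamma_1}$ classes.

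Fix a representative $F'$ of each class. We claim that each $F$ in the class satisfies

$$Q_F\le g:=(1+3\nu)Q_{F'}+\nu/q.$$

Fix $(t,x)$, put $u(s)=F(s,x)-F(t,x)$, and define $u'(s)$ likewise from $F'$. If some $u(s)\ge i_0\nu$, then $Q_F(t|x)\le\nu/q$. Otherwise $e^{u'(s)}\le e^\nu e^{u(s)}+\nu/q$ for every $s$. Since $\sum_se^{u(s)}\ge1$, this gives $\sum_se^{u'(s)}\le(1+3\nu)\sum_se^{u(s)}$, and the claim follows.

Apply (5) to these functions $g$, with $\beta=4\nu=\zeta/4$. Since $L_g\le L(F)$, we get $H(g)\le3.5\zeta$. Since $(\sqrt g-\sqrt{Q_F})^2\le g-Q_F$, we again obtain $H(Q_F)\le2H(g)+2\beta\le8\zeta$.

It remains to pass from $H$ to $J$. Put $\theta=8\zeta$, and let $Q'$ mix $Q_F$ with the uniform law, the latter having weight $\theta$. Then $p/Q'\le q/\theta$ and

$$H(Q')\le2-2(1-\theta)(1-\theta/2)\le3\theta.$$

We use the standard inequality

$$z\log z-z+1\le\big(2+\max\{0,\log z\}\big)(\sqrt z-1)^2,$$

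which is checked by differentiating twice in $\sqrt z$ on each side of $1$. Taking $z=p/Q'$ and using (1),

$$J(\mathbf V)\le3\theta\big(2+\log(q/\theta)\big)<24\zeta\log(q/\zeta)<\varepsilon.$$

The last step holds because $q/\varepsilon\ge4$ implies $\log(q/\zeta)\le6\log(q/\varepsilon)$. □

**Theorem 4.** *Let $P$ be any distribution with a $(K,d)$-map $\mathcal G$, and let $N\ge N_0$. With probability at least $1-\delta$, MBLB returns an $\varepsilon$-solution, and the set $\mathbf S$ of Phase I satisfies $|\mathbf S|\le dR$ and $J(\mathbf S)<\varepsilon$. On the same event, the output is the unique Markov boundary of $T$ in each of the following cases.*

*(a) Every member of $\mathbf M_{\mathcal G}$ has relevance at least $\varepsilon$, as happens when $P$ is faithful to $\mathcal G$ with margin at least $\varepsilon$. Here one may always take $K=1+\lfloor d\log q/\varepsilon\rfloor$.*

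*(b) $P$ is strictly positive with margin at least $\varepsilon$, and $N\ge N_1$.*

*Proof:* Assume the conclusions of Theorems 2 and 3. Then $|L(F_0)-L^*|\le\zeta$, so

$$L^*+\zeta\le\tau\le L^*+3\zeta.$$

Clearly $|\mathbf S|\le dR$. Theorem 3 gives $J(\mathbf S)<\varepsilon$, so every $X\notin\mathbf S$ has $\rho(X)<\varepsilon$.

If $X\notin\mathbf M_{\mathcal G}$, Theorem 2 gives $L(Boost(\mathbf U\setminus X))\le\tau$. Hence $\mathbf M\subseteq\mathbf M_{\mathcal G}$ after Phase II, and all scores computed in Phase III lie in $\mathcal L(\mathbf M_{\mathcal G})$.

Whenever Phase II or III discards $X$, it has found a score of loss at most $\tau$ that does not use $X$. Theorem 3 then gives $\rho(X)<\varepsilon$. The output is therefore an $\varepsilon$-solution.

In case (a), the only $\varepsilon$-solution is $\mathbf M_{\mathcal G}$. It is a blanket contained in every blanket, hence the unique boundary. By Theorem 1 it has at most $d\log q/\varepsilon$ members, which bounds the number of children.

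In case (b), $\mathbf{MB}_T\subseteq\mathbf M$ after Phase II. The score $\sum_j\log\phi_j$ is finite, and its predictor is $p$, which depends only on $\mathbf{MB}_T$. Fixing all other features at arbitrary values yields $F\in\mathcal L(\mathbf{MB}_T)$ with $Q_F=p$. For each $X\in\mathbf M\setminus\mathbf{MB}_T$ it follows that $L(Fit(\mathbf M\setminus X))\le L^*+\zeta\le\tau$. Phase III therefore removes $X$. □

Every distribution covered by Theorem 5 of [1] falls under case (a) for some $d$ and $\varepsilon$. In fact, so does every distribution with a unique boundary: take a complete DAG on $\mathbf U$ and add $T$ as a sink with parents $\mathbf{MB}_T$.

## 6 Lower Bounds

The constructions use the following fact. Let $\sigma$ be a fair sign and, given $\sigma$, let $Z_1,Z_2,\dots$ be independent signs with mean $\mu\sigma$. Put $\iota(j)=I(\sigma;Z_1,\dots,Z_j)$. If $j\mu^2\le1/4$, then

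$$\mathbb E\,\mathrm{Var}(\sigma\mid Z_1,\dots,Z_j)\ge\tfrac12\qquad\text{and}\qquad\iota(j)\ge j\mu^2/4.\tag{6}$$

Indeed, $\iota(j)\le j\,\iota(1)\le j\mu^2$. By Pinsker's inequality, the posterior mean of $\sigma$ has second moment at most $2\iota(j)\le1/2$. This proves the first claim. Pinsker's inequality also gives

$$\iota(i+1)-\iota(i)\ge\tfrac{\mu^2}2\,\mathbb E\,\mathrm{Var}(\sigma\mid Z_1,\dots,Z_i),\tag{7}$$

and summing proves the second.

In Sections 6.1 and 6.2, $n$ is sufficiently large and $1\le k\le n^{1/8}$. We reserve $k$ disjoint blocks of $b=\lceil n^{3/4}\rceil$ features. A *placement* $c$ selects one feature in each block. Features that are not mentioned are constant.

### 6.1 Unrestricted Algorithms

**Theorem 5.** *Let $\varepsilon\le1/16$. An algorithm that returns an $\varepsilon$-solution with probability at least $2/3$, for every binary distribution and every $(k+1,2)$-map of it, needs $N\ge k\log n/(16\varepsilon)$.*

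*Proof:* We use the standard second-moment method. Under $P_0$, the target, a feature $X$ outside the blocks, and all block features are independent fair signs. The empty graph is a map, so the output must omit $X$.

Under $P_c$, the selected features instead have mean $\mu TX$ given $(T,X)$, where $\mu^2=4\varepsilon/k$. The features other than $X$ are jointly independent of $T$. Thus $\rho(X)=\iota(k)\ge\varepsilon$ by (6), and the output must contain $X$.

If two placements agree in $s$ blocks, the product of their $N$-instance likelihood ratios has mean $(1+\mu^2)^{Ns}$ under $P_0$. So the $\chi^2$ divergence from $P_0^N$ of the uniform mixture of the $P_c^N$ is

$$\left(1+\frac{(1+\mu^2)^N-1}b\right)^k-1\le\exp\big(ke^{N\mu^2}/b\big)-1.$$

If $N<k\log n/(16\varepsilon)$, this is at most $\exp(n^{-3/8})-1=o(1)$. The two cases then cannot be distinguished. □

This bound is attained, up to logarithmic factors and for fixed $d,q$, if time is unlimited. Replace *Boost* by exhaustive minimization over sums of $K$ grid tables. Rounding $F^*$ costs at most $K\kappa$, so (2) implies the conclusion of Theorem 2. The remaining proofs apply with $K$ in place of $R$ in $\Gamma_0$.

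### 6.2 Efficient Algorithms

MBLB spends one more factor $1/\varepsilon$ than exhaustive search. We show that this factor is needed in the statistical query model [21]. Given a function $f$ of one instance, with values in $[0,1]$ and mean $v$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{v(1-v)/N}\}$ of $v$. This mimics the accuracy of $N$ instances.

Our construction hides a sparse set behind weak negative correlations, as do the lower bounds for sparse regression in [22, 23].

**Theorem 6.** *Fix an integer $a\ge1$ and let $\varepsilon\le1/32$. Suppose that an algorithm makes at most $n^a$ queries to $\mathrm{VSTAT}(N)$ and returns an $\varepsilon$-solution with probability at least $2/3$, for every distribution with $q=3$ and every $(2k+1,3)$-map of it. Then*

$$N=\Omega_a\left(\frac k\varepsilon\min\left\{\frac1\varepsilon,\sqrt k\right\}\right).$$

*Proof:* **Construction.** Put

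$$\lambda=\max\{32\varepsilon,k^{-1/2}\},\quad j=\lceil\lambda k\rceil,\quad \pi=\frac{32\varepsilon}\lambda,\quad \mu=\frac1{2\sqrt k},\quad \theta=\frac{1-\mu}{1+\mu}.$$

Generate the following variables.

- $T$ is a fair sign. Independently, $X$ is a fair sign with probability $\pi$, and $0$ otherwise.
- Given $(T,X)$, the signs $Z_1,\dots,Z_k$ are independent with mean $\mu TX$.
- An unobserved set $O$ of $j$ indices is drawn uniformly, and $Y=|X|\sum_{i\notin O}Z_i$. The features $V_l=\mathrm{sign}(Y)\,\mathbf 1\{|Y|\ge l\}$, for $1\le l\le k$, encode $Y$.
- Independently for each $l$ with $TXV_l=1$, the feature $W_l$ equals $T$ with probability $1-\theta$. In all other cases $W_l=0$. The feature $W$ is the common value of the nonzero $W_l$, or $0$ if there is none.

A *decoy* is a conditionally independent sign whose mean is $Y/k$ clipped to $[-1/2,1/2]$. Under $P_c$, the selected block features are the $Z_i$ and the others are decoys. This distribution has a $(2k+1,3)$-map in which the children of $T$ are the $Z_i$ and the $W_l$. Under $P_0$, all block features are decoys and the $Z_i$ are unobserved.

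**Under $P_0$, the output must omit $X$.** Let $P_\pm$ be the law of $Y$ given $TX=\pm1$. Then $P_+(y)=\theta^{-y}P_-(y)$. For $x\ne0$,

$$P_0(Y=y,W=0\mid T=t,X=x)=P_{tx}(y)\,\theta^{\max\{txy,0\}}=\min\{P_+(y),P_-(y)\}.\tag{8}$$

This does not depend on $t$, and the same is trivially true for $x=0$. If $W\ne0$, then $T=W$. Thus $\{W\}$ is a blanket. The edge $T\to W$, together with a complete DAG on the features starting at $W$, is a map with $\mathbf M_{\mathcal G}=\{W\}$.

**Under $P_c$, the output must contain $X$.** The squared Hellinger affinity of $P_+$ and $P_-$ is $(1-\mu^2)^{k-j}\ge3/4$, so their total variation distance is at most $1/2$. By (8), the event $E=\{W=0,X\ne0\}$ has probability at least $\pi/2$.

Negating $T$, $X$, $W$ and all the $W_l$ preserves $P_c$. So, when $W=0$, the target is uniform given the features other than $X$. Given $E$ and $T$, the $j$ signs $XZ_i$ with $i\in O$ are still independent with mean $\mu T$. Their sum is sufficient for $T$ and equals the observable quantity $X(\sum_iZ_i-Y)$. By (6),

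$$\rho(X)\ge P(E)\,\iota(j)\ge\frac{\pi j}{32k}\ge\varepsilon.$$

**Correlations.** The variables outside the blocks have the same law under $P_0$ and $P_c$. Given those variables, the block features are independent under $P_0$. Put $D_c=P_c/P_0-1$. If $c$ and $c'$ agree in $s$ blocks, integrating out the positions they do not share gives $\mathbb E_0D_cD_{c'}=\chi_s$. Here $\chi_s$ is the mean conditional $\chi^2$ divergence of $(Z_1,\dots,Z_s)$ from $s$ decoys, given $(T,X,Y)$.

The divergence vanishes when $X=0$, and each pattern of $s$ decoys has probability at least $4^{-s}$. Hence $\chi_s\le\pi4^s$.

When $X\ne0$, the $Z_i$ are conditionally draws without replacement from an urn of $k$ balls. Of these, $k-j$ carry fixed signs summing to $Y$, and $j$ produce fresh signs with mean $\mu TX$. Drawing with replacement changes the law of $s$ draws by at most $s^2/k$ in total variation. It gives independent signs with mean $Y/k+j\mu TX/k$. So, if $|Y|\le k/2$, the divergence is at most $4^{s+1}(s^2/k+sj\mu/k)^2$.

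Also $\mathbb E[Y^4\mid X\ne0]=O(k^2)$, so $P(|Y|>k/2\mid X\ne0)=O(k^{-2})$. Put $r=4a+4$. Using $j\le2\lambda k$ and $\lambda^2\ge1/k$, we find

$$\chi_s=O_a(\pi\lambda^2/k)\qquad(s\le r).$$

At most a fraction $(k/b)^s$ of the placements agree with a given one in $s$ blocks, and $4k/b\le n^{-1/2}$. Therefore every set $\mathcal A$ containing at least a fraction $n^{-r/4}$ of the placements satisfies

$$\mathbb E_0\Big(\frac1{|\mathcal A|}\sum_{c\in\mathcal A}D_c\Big)^2\le\max_{s\le r}\chi_s+\pi n^{r/4}\sum_{s>r}n^{-s/2}\le\chi,\tag{9}$$

for some $\chi=O_a(\pi\lambda^2/k)=O_a(\varepsilon\lambda/k)$.

**Queries.** We finish by the average-correlation argument of [21]. Let a query have means $v_0$ under $P_0$ and $v_c$ under $P_c$. Apply the Cauchy–Schwarz inequality and (9) to the placements with $v_c-v_0>\sqrt{\chi v_0(1-v_0)}$, and then to those with the opposite deviation. This shows that all but a fraction $2n^{-r/4}$ of the placements satisfy

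$$|v_c-v_0|^2\le\chi v_0(1-v_0)\le\chi\big(v_c(1-v_c)+|v_c-v_0|\big).$$

If $N\le1/(2\chi)$, then $v_0$ is a legal answer for each of these $P_c$.

Let the oracle answer $v_0$ whenever that is legal. For a uniform placement, the runs under $P_c$ and $P_0$ coincide except with probability $2n^{a-r/4}=2/n$. They must disagree about $X$ with probability at least $1/3$, a contradiction. Hence $N>1/(2\chi)$, which is the stated bound. □

For $\varepsilon\ge k^{-1/2}$ and $n$ polynomial in $k$, this matches $N_0$ up to logarithmic factors.

### 6.3 Deterministic Relationships

Theorem 4 gives an $\varepsilon$-solution even in the presence of deterministic relationships. For exact recovery, however, the positivity in case (b) cannot be weakened to uniqueness of the boundary.

**Theorem 7.** *For even $k$, consider the binary distributions that have a $(k+2,2)$-map and a unique Markov boundary with margin at least $1/(576k)$. Recovering the boundary with probability $2/3$ on all of them requires $2^{\Omega(k)}$ instances.*

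*Proof:* Let $T$ be a fair sign, and let $Z_1,\dots,Z_k$ be conditionally independent signs with mean $\mu T$, where $\mu^2=1/(4k)$. Define the vector $V$ by $V_i=\mathbf 1\{Z_{2i-1}=Z_{2i}=1\}$. Under $P_*$, let $X$ be an independent fair sign. Under $P_g$, let $X=g(V)$ for a sign-valued function $g$. In both cases put $C=TX\xi$, where $\xi$ is an independent sign with mean $1/2$. The features are $X$, $C$ and the $Z_i$.

By (6) and the argument for (7), $\rho(C)=I(T;T\xi\mid Z_1,\dots,Z_k)\ge1/16$. Under $P_*$, the relevance of $X$ is the same.

Now consider $Z_i$. Given the other $k-2$ signs, its partner equals $-1$ with probability at least $1/4$, and then $X$ does not depend on $Z_i$. Observing the partner and $T\xi$ changes the posterior odds of $T$ by a factor of at most $9$, so it reduces the posterior variance by at most that factor. As in (7),

$$\rho(Z_i)\ge\frac{\mu^2}2\cdot\frac14\cdot\frac19\cdot\frac12=\frac1{576k}.$$

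So the unique boundary consists of all features under $P_*$, and of all features except $X$ under $P_g$.

For a uniformly random $g$, the two data sets can be coupled to agree unless two instances share the same $V$. Every value of $V$ has probability at most $(15/16)^{k/2}$. Successful recovery therefore requires $N^2(15/16)^{k/2}\ge1/3$. □

## 7 Discussion and Conclusion

Faithfulness and reliable tests are not needed for Markov boundary discovery with polynomial resources. When the target and its children have boundedly many parents, likelihood boosting finds every feature of appreciable relevance and nothing outside the graphical blanket. Its sample size is nearly optimal in the numbers of features and children.

The result is theoretical: we have run no experiments, the constants are large, and the $n^d$ search is costly for very wide data. Theorems 5 and 6 concern $\varepsilon$-solutions, so they do not show that the rate $\varepsilon^{-3}$ for exact recovery under a margin is optimal. Theorem 6 covers statistical query algorithms only, and leaves a gap when $\varepsilon<K^{-1/2}$. It also remains open whether the term $K^{d+1}$ used to remove exact cancellations can be made nearly linear in polynomial time.

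## References

[1] Rodrigues de Morais, S., Aussem, A.: A novel scalable and data efficient feature subset selection algorithm. In: ECML PKDD, Part II, LNAI 5212, pp. 298–312 (2008)

[2] Pearl, J.: Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann (1988)

[3] Tsamardinos, I., Aliferis, C.F., Statnikov, A.R.: Algorithms for large scale Markov blanket discovery. In: FLAIRS (2003)

[4] Peña, J.M., Nilsson, R., Björkegren, J., Tegnér, J.: Towards scalable and data efficient learning of Markov boundaries. International Journal of Approximate Reasoning 45 (2007)

[5] Gao, M., Aragam, B.: Efficient Bayesian network structure learning via local Markov boundary search. In: NeurIPS (2021). arXiv:2110.06082

[6] Abbeel, P., Koller, D., Ng, A.Y.: Learning factor graphs in polynomial time and sample complexity. Journal of Machine Learning Research 7 (2006)

[7] Kalisch, M., Bühlmann, P.: Estimating high-dimensional directed acyclic graphs with the PC-algorithm. Journal of Machine Learning Research 8 (2007)

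[8] Margaritis, D.: Toward provably correct feature selection in arbitrary domains. In: NIPS (2009)

[9] Marx, A., Gretton, A., Mooij, J.M.: A weaker faithfulness assumption based on triple interactions. In: UAI (2021)

[10] Lee, L.K., Krishnamoorthy, R., Piatkowski, N.: High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. In: UAI (2026). arXiv:2607.26357

[11] Nilsson, R., Peña, J.M., Björkegren, J., Tegnér, J.: Consistent feature selection for pattern recognition in polynomial time. Journal of Machine Learning Research 8 (2007)

[12] Friedman, N., Yakhini, Z.: On the sample complexity of learning Bayesian networks. In: UAI (1996)

[13] Klivans, A., Meka, R.: Learning graphical models using multiplicative weights. In: FOCS (2017)

[14] Wu, S., Sanghavi, S., Dimakis, A.G.: Sparse logistic regression learns all discrete pairwise graphical models. In: NeurIPS (2019)

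[15] Zhang, T.: A general greedy approximation algorithm with applications. In: NIPS (2001)

[16] Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Annals of Statistics 36 (2008)

[17] Jing, Y., Pavlović, V., Rehg, J.M.: Boosted Bayesian network classifiers. Machine Learning 73 (2008)

[18] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[19] Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Transactions on Information Theory 37 (1991)

[20] Wong, W.H., Shen, X.: Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 23 (1995)

[21] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y.: Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM 64 (2017)

[22] Buhai, R.-D., Ding, J., Tiegel, S.: Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103 (2024)

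[23] Kelner, J., Koehler, F., Meka, R., Rohatgi, D.: Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409 (2024)
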